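# How Far Users Can Go by Manipulating Their Own Agents: A Folk Theorem for Users of Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

When regret-minimizing agents play a repeated game on behalf of their users, the users face a "meta-game" in which each chooses what utility to report to his own agent. We ask which utilities the users can obtain in an equilibrium of this meta-game that works whichever learning algorithms the agents run. For mean-based agents, such as multiplicative weights, and for no-swap-regret agents, we prove a folk theorem: in every two-player quasi-concave game, every feasible and individually rational utility vector can be sustained, to any accuracy. For bimatrix games played with lotteries we show that nothing else can be sustained. For these games we also determine exactly what can be sustained with arbitrary regret-minimizing agents, where the folk theorem fails. With any number of players and positive externalities, the whole core can be sustained, and in three-player prisoners' dilemmas no other efficient outcome can.

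## 1 Introduction

Consider several firms or advertisers who compete on an online platform, each through a learning agent. Each user gives his agent an objective. The agents then interact for many rounds, each minimizing regret with respect to the objective it was given. Kolumbus and Nisan [13] observed that the choice of objectives is itself a game, which they called the *meta-game*. They showed that truthful reporting is usually not an equilibrium of it, and they solved it for two-player Cournot competition and for certain 2×2 games. The effect of manipulation differed from case to case: both users gained in one game, both lost in another, and in a third nothing changed.

These examples leave the general question open: **Which outcomes can users of learning agents sustain in equilibrium, when they are free to report any utility function?**

For repeated games played directly, the answer is the folk theorem, and its proof rests on punishments. As [13] emphasizes, regret-minimizing agents do not set out to punish anyone. A user might try to build a punishment into his report, by telling his agent that defection is the best reply to defection. This runs into two difficulties. First, if both users do so, then mutual defection is an equilibrium of the reported game, and the agents may learn it. Second, algorithms such as multiplicative weights react slowly, so an opponent can cooperate for a long time and then exploit the lag [5, 9].

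We overcome both difficulties with one construction. The reported utilities describe a sequence of small alternating concessions. The reported game has a single coarse correlated equilibrium (CCE), so all regret-minimizing agents learn the intended outcome. Yet an agent withdraws a concession once it has gone unreciprocated for a small fraction of the time. A topological argument shows that a suitable sequence always exists.

Call a regret-minimizing agent *standard* if it is mean-based or has no swap regret. Our results concern three classes of games.

- **Two-player quasi-concave games.** Every feasible and individually rational utility vector is sustainable with standard agents (Theorem 1). A single pair of reports works for all such agents, even against a user who discards his agent and plays an arbitrary adaptive strategy. With no-swap-regret agents, polynomially many rounds suffice (Theorem 2).
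- **Bimatrix games with lotteries.** We characterize the sustainable utilities exactly, both for standard agents and for the class of all regret-minimizing agents studied in [13] (Theorem 3). In a prisoners' dilemma, the first set can be the whole folk-theorem region while the second is mutual defection alone.
- **Many players with positive externalities.** Every core outcome is sustainable. In three-player prisoners' dilemmas an efficient outcome is sustainable only if it is in the core, although users deviate only unilaterally (Theorem 4).

## 2 The Meta-Game Model

We use the model of [13] with unrestricted parameter spaces.

**Definition 1.** A *meta-game* consists of the following.

- **The true game.** User $i\in\{1,\dots,n\}$ has a compact convex action set $X_i$ in a Euclidean space and a continuous utility $u_i:\prod_j X_j\to\mathbb R$.
- **Grids.** Agent $i$ chooses from a finite set $G_i\subset X_i$, such as quantities in whole units. The grid $G=\prod_i G_i$ is *fine* if every point of each $X_i$ is close to $G_i$.
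- **Declarations.** User $i$ gives his own agent a function $d_i:G\to\mathbb R$.
- **Play.** The agents play for $T$ rounds. Each chooses its action, possibly at random, from its own declaration and the past actions of all agents.
- **User utilities.** Let $\mu^T$ be the expected empirical distribution of action profiles. User $i$ receives $U_i^T(d)=\mathbb E_{\mu^T}[u_i]$.

The *swap regret* of agent $i$ is the maximum of $\mathbb E_{\mu^T}[d_i(\phi(a_i),a_{-i})-d_i(a)]$ over all maps $\phi:G_i\to G_i$. Its *regret* is the maximum over constant maps. An algorithm is *regret-minimizing*, or *no-swap-regret*, if the corresponding quantity is at most $o(1)$ as $T\to\infty$. A distribution under which nobody has positive regret is a CCE.

An algorithm is *mean-based* [5] if, for some $\gamma_T\to0$, any action whose cumulative declared utility trails that of another action by more than $\gamma_T T$ is played with probability at most $\gamma_T$. All these bounds may depend on the declaration, but not on the behavior of the other agents. Multiplicative weights and follow-the-perturbed-leader are mean-based [5], and hence standard.

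**Definition 2.** A vector $w\in\mathbb R^n$ is *sustainable* for a class of algorithms if, for every $\epsilon>0$ and every sufficiently fine grid, there are declarations $d$ with the following properties. For every choice of algorithms from the class and every user $i$,

1. $\limsup_T |U_i^T(d)-w_i|\le\epsilon$;
2. $\limsup_T \sup_{d_i'} U_i^T(d_i',d_{-i})\le w_i+\epsilon$.

Such declarations form a $3\epsilon$-Nash equilibrium of the meta-game for all large $T$. In all our positive results, condition 2 holds even when user $i$ may deviate to an arbitrary strategy of the repeated game.

A vector $w$ is *feasible* if $w=u(x)$ for some profile $x$. It is *individually rational* if $w_i\ge v_i:=\min_{x_{-i}}\max_{x_i}u_i(x)$ for all $i$. The proofs appear in the appendices.

## 3 Quasi-Concave Games

A game is *quasi-concave* if each $u_i$ is quasi-concave in $x_i$. This is the usual hypothesis for the existence of a pure Nash equilibrium.

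We begin with the Cournot example of [13], where $u_i=q_i(\tfrac12-q_1-q_2)$ and $q_i\in[0,\tfrac12]$. Truthful users earn $1/36$ each, and users who can misreport only their costs earn $1/50$ in equilibrium. With unrestricted reports they can share the monopoly profit and earn $1/32$ each.

Both firms declare that only the quantities $1/2$ and $1/8$ are worth considering. Firm 1 declares that $1/8$ is slightly better than $1/2$ if its rival produces either of these quantities, and much worse otherwise. Firm 2 declares that $1/8$ is slightly better if its rival produces $1/8$, and much worse otherwise. The agents are led along the path
$$(\tfrac12,\tfrac12)\to(\tfrac18,\tfrac12)\to(\tfrac18,\tfrac18),$$
and neither user gains by stopping along the way.

This was easy because flooding the market also hurts the firm that does it. Now consider the prisoners' dilemma
$$u_1=2x_2-x_1,\qquad u_2=2x_1-x_2,\qquad x_i\in[0,1], \tag{1}$$
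with target utilities $(1,1)$. Here the punishment is also the most tempting deviation, so no agent can safely move straight to full cooperation. The concessions must be gradual:
$$(0,0)\to(\tfrac12,0)\to(\tfrac12,\tfrac34)\to(\tfrac78,\tfrac34)\to\cdots$$
A user who stops anywhere on this path gets at most 1. Once both actions are within $\epsilon$ of 1, two more steps complete the path. The following definition captures both examples.

**Definition 3.** Let $c\in\mathbb R^n$. A *$c$-ladder* is a sequence of profiles $z^0,\dots,z^m$, in which consecutive profiles differ in at most one coordinate, such that for every player $i$:

- **(L1)** $u_i(b_i,z^0_{-i})\le c_i$ for all $b_i\in X_i$.
- **(L2)** $u_i(z_i^k,b_{-i})\le c_i$ for every $k$, whenever $b_j\in\{z_j^0,\dots,z_j^k\}$ for all $j\ne i$.

The ladder is *short* if each player moves at most once.

**Proposition 1.** *For every $c$-ladder of grid profiles and every $\epsilon>0$ there are declarations with the following properties.*

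1. *The profile $z^m$ is the unique CCE of the declared game, and $\mu^T(z^m)\to1$ for all regret-minimizing agents.*
2. *If the agents other than $i$ are standard, no strategy gives user $i$ more than $c_i+\epsilon+o(1)$.*
3. *If the ladder is short, property 2 holds for all regret-minimizing agents.*

The declaration rewards an agent slightly for each step it takes while the others keep up, and penalizes it heavily for that step when they do not. This asymmetry removes the lag of mean-based algorithms. In addition, each step carries much less weight than the one before it, which makes the CCE unique. Dominance solvability alone would not suffice for this, since a CCE can put weight on strictly dominated actions [22].

Our main theorem follows by showing that, for two players, ladders always exist.

**Theorem 1 (Folk theorem).** *In every two-player quasi-concave game, every feasible and individually rational vector is sustainable for standard agents. The declared game can be chosen to have a unique CCE.*

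The theorem is about utility vectors, and the choice of profile matters. The process of alternating concessions can stall before it reaches a given profile. We show that whenever it stalls, the same utility vector is attained at a profile closer to the start. Aiming at the closest such profile therefore succeeds.

The decreasing weights can make convergence very slow. For no-swap-regret agents there is a faster construction. User $i$ chooses a menu of actions $b_i^0,\dots,b_i^{m_i}$ and a cap $c_j$ on the utility of his opponent $j$. He declares
$$d_i(b_i^k,a_j)=\sum_{l=1}^{k}\bigl(c_j-u_j(b_i^l,a_j)\bigr), \tag{2}$$
and declares $-1$ for actions outside the menu. His agent then wants to move up the menu exactly when this leaves the opponent below the cap.

**Theorem 2.** *Consider a two-player quasi-concave game with utilities in $[0,1]$, a feasible and individually rational $w$, and $\epsilon\in(0,1]$. On every sufficiently fine grid there are declarations of the form (2) such that:*

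1. *If agent $i$ has swap regret at most $\epsilon^3/10$, then the other user $j$ gets at most $w_j+3\epsilon$, however he plays.*
2. *If both agents do, then each user $j$ gets within $3\epsilon$ of $w_j$.*

*For Lipschitz utilities and $N$ actions per agent, the Blum–Mansour algorithm achieves this regret once $T$ is of order $\epsilon^{-8}N\log N$. The menus have size $O(1/\epsilon)$, and the agents may be restricted to them.*

## 4 Bimatrix Games

We now let $X_i$ be the set of lotteries over the pure strategies of a bimatrix game, so that utilities are bilinear. Game (1) is an example.

Some enlargement of the pure strategy sets is needed. Suppose that (1) is played with the actions $\{0,1\}$ only. A user who declares that cooperation is a best reply to defection lets his opponent get 2. So in any attempt to sustain $(1,1)$, mutual defection is an equilibrium of the declared game, and some standard agents converge to it.

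With lotteries, both classes of agents admit an exact characterization.

**Theorem 3.** *Consider any bimatrix game played with lotteries.*

1. *A vector $w$ is sustainable for standard agents if and only if it is feasible and individually rational.*
2. *A vector $w$ is sustainable for all regret-minimizing agents if and only if there are profiles $x$ and $p$ such that*
$$u(x)=w,\qquad \max_{b_j}u_j(b_j,p_{-j})\le w_j\ \text{ for both } j,\qquad u_j(p_j,x_{-j})\le w_j\ \text{ for at least one } j.$$

Feasibility here refers to independent lotteries. The set in part 1 can therefore be smaller than that of the classic folk theorem. For example, in the battle of the sexes the users cannot sustain the utilities of taking turns.

Part 2 says that at least one user must have a punishment that is not itself a profitable deviation. Equivalently, no declarations can do better than short ladders. In game (1), taking $j=2$ in the last condition gives $p_2\ge x_2$, while the middle condition gives $2p_2\le 2x_2-x_1$. Hence $x_1=0$, and individual rationality forces $x_2=0$. The case $j=1$ is symmetric. So in this game standard agents sustain the whole folk-theorem region, while arbitrary regret-minimizing agents sustain only $(0,0)$.

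Theorem 2 does not require the agents to observe each other's lotteries. Declaration (2) is affine in the opponent's lottery, so it can be evaluated at his realized pure strategy without changing the expected gain of any swap.

## 5 Games with Positive Externalities

With three players the folk theorem fails. Consider the following game on $[0,1]^3$:
$$u_1=8x_2-5x_1x_2-x_1+x_3,\qquad u_2=8x_1-5x_1x_2-x_2+x_3,\qquad u_3=x_1+x_2-x_3 .$$
All minmax values are 0. The profile $(1,1,0)$ gives $(2,2,2)$, which is Pareto optimal because no other profile gives user 3 as much. Yet this vector is not sustainable. The reason is that users 1 and 2 each get $2.45$ at $(0.7,0.7,0)$. Any declarations that deter each of them separately must leave the agents an equilibrium in which both contribute at most $0.7$.

A game has *positive externalities* if $X_i=[0,1]$ and each $u_i$ is nondecreasing in the actions of the others. A nonempty coalition $S$ *blocks* $w$ if some profile $b$ that is zero outside $S$ has $u_i(b)>w_i$ for all $i\in S$. The *core* is the set of feasible vectors that no coalition blocks. It is nonempty when the utilities are jointly quasi-concave [20]. We call the game a *prisoners' dilemma* if, in addition, each $u_i$ is affine in every coordinate and nonincreasing in $x_i$.

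**Theorem 4.** *In every $n$-player game with positive externalities, every vector in the core is sustainable for standard agents. In a three-player prisoners' dilemma, a Pareto-optimal feasible vector is sustainable for standard agents if and only if it is in the core.*

## 6 Further Related Work

The meta-game was introduced in [13] and applied to auctions in [14]. Kolumbus, Halpern and Tardos [12] obtain collusive equilibria when agents can pay one another. Our constructions use no payments. Brown, Schneider and Vodrahalli [6] show that in almost every game without a pure equilibrium, truthful no-swap-regret algorithms do not form an equilibrium of the repeated game. By Theorem 1, any two such algorithms form an approximate equilibrium once they are given suitable objectives over lotteries.

The closest results in economics are the folk theorems for strategic delegation of Fershtman, Judd and Kalai [10] and of Polo and Tedeschi [18]. There, rational agents observe the contracts and play an equilibrium of the induced game. Our agents see only their own objectives and must learn the outcome, and a deviator may exploit their learning process. Theorems 3 and 4 show that these requirements change the answer.

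The idea behind ladders is that of gradual commitment. Deng and Conitzer [8] prove a folk theorem for players who alternately and irrevocably discard mixed strategies. Matthews [15] relates the outcomes of irreversible contribution games to the core. Our concession processes are modeled on these, and the one in Appendix D also resembles the monotone paths of small-gain theory [7]. In our setting no move is irreversible. Proposition 1 obtains the effect of commitment from fixed utility functions.

We borrow three other ideas. Obtaining uniqueness from incentives of very different sizes is familiar from Abreu and Matsushima [1]. A single increment of the form used in (2) appears in the deception of Stackelberg leaders by Birmpas et al. [3]. Controlling an opponent's long-run utility goes back to Smale [21] and to Press and Dyson [19].

Finally, several works identify learning properties, such as having no swap regret, that exclude collusion in pricing games when all agents have them [11, 17]. Arunachaleswaran et al. [2] show that high prices can return when one seller optimizes against a learner. Our results show that in equilibrium every agent can have no swap regret with respect to its declared objective while the users share the monopoly profit.

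## 7 Conclusion

Two users of standard learning agents can sustain every feasible and individually rational outcome of a quasi-concave game through their reports alone. Certifying the learning algorithm therefore does not by itself prevent collusion. A platform must also consider which objectives its users can express.

Our results use unrestricted declarations, fine grids and approximate Nash equilibria. We do not know whether multiplicative weights can achieve the folk theorem in polynomially many rounds, or what the exact sustainable set is in general games with three or more players.

## Appendix A: Regret-Minimizing Agents on a Ladder

**Proof (Proposition 1).** We may assume that no player returns to an action he has left. Indeed, if $z_i^k=z_i^l$ with $k<l$, replace all of $i$'s actions between these stages by $z_i^l$. Condition (L2) for $i$ at these stages follows from (L2) at stage $l$, and for the other players it only becomes weaker. After deleting repeated profiles, each step $k\in\{1,\dots,m\}$ has exactly one mover.

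*The declarations.* At a profile $a$, say that player $i$ has *reached* stage $k$ if $a_i\in\{z_i^k,\dots,z_i^m\}$. He is *off the ladder* if he has not reached stage 0. Step $k$ is *taken* if its mover has reached stage $k$. It is *licensed* if all the other players have reached stage $k$.

Let $R$ bound the range of every $u_i$. Choose $\eta\in(0,1]$ with $mR\eta\le\epsilon$, and put $\delta=\eta/3$, so that $\sum_{k\ge1}\delta^k\le\eta/2$. Let $g_k(a)=\eta$ if step $k$ is licensed, and $g_k(a)=-1$ otherwise. Note that $g_k$ does not depend on the action of the mover. Declare $d_i(a)=-1$ if $i$ is off the ladder, and otherwise
$$d_i(a)=\sum_{k\text{ a taken step of }i}\delta^k g_k(a).$$

*Property 1.* Define
$$D(a)=\sum_i\bigl[d_i(z_i^m,a_{-i})-d_i(a)\bigr]=\#\{\text{players off the ladder}\}+\sum_{k\text{ not taken}}\delta^kg_k(a).$$
If some player is off the ladder, then $D(a)\ge1/2$.

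Otherwise, if $a\ne z^m$, let $k$ be the first step that is not taken. Every other player has taken all his steps before $k$, and so has reached stage $k$. Hence step $k$ is licensed, and
$$D(a)\ge\eta\delta^k-\sum_{l>k}\delta^l\ge\eta\delta^k/2 .$$
Thus $D(z^m)=0$, and $D\ge\eta\delta^m/2$ elsewhere. Under any distribution, the expectation of $D$ is at most the sum of the agents' regrets. Property 1 follows.

*Property 2.* Let user $i$ play arbitrarily. A round has a *violation of step $k$* if the mover $j$ of this step is not $i$, he plays $z_j^k$, and the step is not licensed. A round is *good* if it has no violation and no $j\ne i$ is off the ladder.

We claim that $u_i(a)\le c_i$ in a good round. If $a_{-i}=z_{-i}^0$, this is (L1). Otherwise, let $k$ be the last step whose mover $j$ is not $i$ and plays $z_j^k$. Then every player other than $i$ plays an action from stages $0,\dots,k$. Step $k$ is licensed, so $a_i=z_i^l$ for some $l\ge k$. Condition (L2) at stage $l$ gives the claim.

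It remains to count the other rounds. For a step $k$ with mover $j\neq i$,
$$d_j(z_j^k,a_{-j})-d_j(z_j^{k-1},a_{-j})=\delta^kg_k(a).$$
Also, every action off the ladder is worse than $z_j^0$ by exactly 1.

Suppose that agent $j$ has no swap regret. Swapping all actions off the ladder to $z_j^0$ shows that their frequency is $o(1)$. Swapping $z_j^k$ to $z_j^{k-1}$ gains at least $\delta^k(\nu_k-\eta)$, where $\nu_k$ is the expected frequency of violations of step $k$. Hence $\nu_k\le\eta+o(1)$.

Suppose instead that agent $j$ is mean-based. After round $\gamma_TT+1$, each action off the ladder has probability at most $\gamma_T$. If step $k$ has so far been unlicensed in $M$ rounds, then $z_j^k$ trails $z_j^{k-1}$ by at least $\delta^k(M-\eta T)$. So once $M>\eta T+\gamma_TT/\delta^k$, the action $z_j^k$ has probability at most $\gamma_T$ in all remaining rounds. Every violation increases $M$, so
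$$\nu_k\le\eta+\gamma_T/\delta^k+1/T+\gamma_T=\eta+o(1).$$

In either case, the expected fraction of rounds that are not good is at most $m\eta+o(1)$, uniformly over the strategies of user $i$. He therefore gets at most $c_i+mR\eta+o(1)$.

*Property 3.* Suppose that $j$ has a single step $k$. Let $B$ be the event that he violates it or is off the ladder. Then $d_j\le\delta^k(\eta-\mathbf 1_B)$, while the fixed action $z_j^0$ earns 0. Vanishing regret gives $\mu^T(B)\le\eta+o(1)$. If $j$ has no step, the same comparison shows that he is off the ladder with frequency $o(1)$. The rest of the argument is unchanged. ∎

**Observation 1.** *Suppose that for every $\epsilon>0$ there is a $(w+\epsilon)$-ladder ending at a profile with utilities $w$. Then $w$ is sustainable for standard agents. If the ladders are short, it is sustainable for all regret-minimizing agents.*

**Proof.** Round each action of the ladder to a nearest grid action. On a sufficiently fine grid, uniform continuity makes the result a $(w+2\epsilon)$-ladder whose last profile has utilities within $\epsilon$ of $w$. Apply Proposition 1. ∎

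The impossibility results use the following known fact [6, 13, 16].

**Lemma 1.** *For every CCE $\mu$ of a declared game $d$ there are regret-minimizing algorithms for which $\mu^T\to\mu$ under $d$. If $\mu$ is a Nash equilibrium, they can be chosen to be no-swap-regret.*

**Proof.** Fix a sequence of profiles whose empirical distributions converge to $\mu$. Given $d_i$, agent $i$ follows this sequence as long as everyone else does. After a departure, or when given any other declaration, it runs a fresh no-swap-regret algorithm. The total regret along any prefix of length at most $T$ is $o(T)$. If $\mu$ is a Nash equilibrium, the same holds for swap regret. ∎

A user can always deviate to the zero declaration, under which his agent has no regret whatever it does. Lemma 1 thus gives the following.

**Observation 2.** *Let $d$ satisfy conditions 1 and 2 of Definition 2 for standard agents. Then every Nash equilibrium of $d$ has true utilities within $\epsilon$ of $w$, and every Nash equilibrium of $(0,d_{-j})$ gives user $j$ at most $w_j+\epsilon$. If $d$ satisfies these conditions for all regret-minimizing agents, the same holds for every CCE.*

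## Appendix B: Quasi-Concave Games

Let $w=u(x)$ be individually rational. Choose $p$ so that $u_j(b_j,p_{-j})\le w_j$ for both $j$ and all $b_j$. We distinguish two cases.

- **The short case:** $u_j(p_j,x_{-j})\le w_j$ for some $j$. Then $p,\ (p_j,x_{-j}),\ x$ is a short $w$-ladder. Indeed, each inequality in (L2) is this assumption, or an instance of (L1), or an instance of $u(x)=w$.
- **The long case:** $u_j(p_j,x_{-j})>w_j$ for both $j$. In particular, $p_j\ne x_j$ for both $j$.

We use two classical theorems. The Debreu–Fan–Glicksberg theorem states that a continuous quasi-concave game on compact convex action sets has a pure Nash equilibrium. The Poincaré–Miranda theorem concerns a continuous map $(F_1,F_2)$ on a square. If $F_1$ is nonnegative on one side and nonpositive on the opposite side, and $F_2$ is likewise on the other two sides, then the map has a zero.

**Proof (Theorem 1).** On $Q=[0,1]^2$ define
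$$f(s,t)=u\bigl(p_1+s(x_1-p_1),\ p_2+t(x_2-p_2)\bigr)-w .$$
Choose a zero of $f$ that minimizes $s+t$. Replace $x$ by the corresponding profile, and redefine $f$ accordingly. In the short case, Observation 1 finishes the proof.

In the long case, both coordinates of the chosen zero were positive. By minimality, $(1,1)$ is now the only zero of $f$ in $Q$. Moreover, for all $s$ and $t$,
$$f_1(s,0)\le0,\qquad f_2(0,t)\le0,\qquad f_1(0,1)>0,\qquad f_2(1,0)>0. \tag{3}$$

*The concession process.* Fix $\epsilon>0$. Start at $(\alpha,\beta)=(0,0)$ and alternate the updates
$$\beta\leftarrow\max\{t\in[0,1]: f_1(s,t)\le\epsilon\text{ for all }s\in[\alpha,1]\},$$
$$\alpha\leftarrow\max\{s\in[0,1]: f_2(s,t)\le\epsilon\text{ for all }t\in[\beta,1]\}.$$
By (3) and induction, the current value always belongs to the set over which we maximize. So the updates are well defined, and $\alpha$ and $\beta$ never decrease.

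Each value of $\beta$ keeps $f_1\le\epsilon$ against the current and all later values of $\alpha$, and symmetrically. This is (L2). By Observation 1, it suffices to show that the process reaches $(1,1)$ in finitely many steps.

*The process cannot stall.* Suppose that it does not reach $(1,1)$, and let $(\bar\alpha,\bar\beta)$ be its limit. If $\bar\alpha=1$, then eventually $f_1(s,1)\le\epsilon$ on $[\alpha,1]$. Then $\beta$ jumps to 1, and $\alpha$ follows. Hence $\bar\alpha<1$, and similarly $\bar\beta<1$.

Every $t>\bar\beta$ is rejected at every update. By continuity,
$$\max_{s\in[\bar\alpha,1]}f_1(s,t)\ge\epsilon\quad\text{for all }t\in[\bar\beta,1], \tag{4}$$
and symmetrically for $f_2$. Let $e$ be a pure Nash equilibrium of the game $f$ restricted to $[\bar\alpha,1]\times[\bar\beta,1]$. By (4), $f_1(e)>0$ and $f_2(e)>0$.

The set $O_1=\{(s,t)\in[0,1]\times[\bar\beta,1]:f_1(s,t)>0\}$ is relatively open. By (4) and quasi-concavity, its section at each $t\in[\bar\beta,1]$ is a nonempty interval. Its path components therefore project to disjoint open sets that cover $[\bar\beta,1]$, so there is only one component. Hence there is a path from $(0,1)$ to $e$ along which $f_1>0$. Symmetrically, there is a path from $e$ to $(1,0)$ along which $f_2>0$.

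We obtain a closed curve made of four arcs:

1. from $(0,1)$ to $e$, where $f_1>0$;
2. from $e$ to $(1,0)$, where $f_2>0$;
3. the bottom edge from $(1,0)$ to $(0,0)$, where $f_1\le0$;
4. the left edge from $(0,0)$ to $(0,1)$, where $f_2\le0$.

The curve lies in the convex set $Q\setminus\{(1,1)\}$. So there is a continuous map $h$ from a square into this set that sends the four sides to the four arcs. The Poincaré–Miranda theorem gives a zero of $f\circ h$. This is a zero of $f$ other than $(1,1)$, a contradiction. ∎

**Proof (Theorem 2).** Put $c_j=w_j+2\epsilon$ and $\rho=\epsilon^3/10$. Take the grid fine enough that rounding a profile changes utilities by at most $\epsilon/2$.

In the short case, the menu of $i$ consists of the rounded actions $\tilde p_i$ and $\tilde x_i$. In the long case, subdivide the segment from $p_i$ to $x_i$ so that consecutive points change $u_j$ by at most $\epsilon$, and round the points. In both cases, erase loops so that the actions of the menu are distinct. The menu starts at $\tilde p_i$ and ends at $\tilde x_i$. All probabilities below refer to $\mu^T$.

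*Upper bound.* Swap each $b_i^k$ with $k\ge1$ to $b_i^{k-1}$, and each action outside the menu to $b_i^0$. The gain at a profile $a$ is $u_j(a)-c_j$ in the first case and 1 in the second. At $b_i^0$ the gain is 0, and there $u_j(a)\le c_j$. So the gain is always at least $u_j(a)-c_j$. Hence $U_j^T\le c_j+\rho\le w_j+3\epsilon$.

Swapping only the actions outside the menu shows that they have probability at most $\rho$.

*Lower bound in the long case.* By quasi-concavity, $u_j(x_i,\cdot)\ge w_j$ on the segment from $p_j$ to $x_j$. Hence $u_j(\tilde x_i,a_j)\ge w_j-\epsilon$ for every $a_j$ in the menu of $j$.

Swap each $b_i^k$ with $k<m_i$ to $b_i^{k+1}$, and each action outside the menu to $b_i^0$. Consecutive menu actions change $u_j$ by at most $2\epsilon$, so in the first case the gain is
$$c_j-u_j(b_i^{k+1},a_j)\ge w_j-u_j(a).$$
In the second case the gain is 1, and at $\tilde x_i$ it is 0. In all cases it is at least
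$$w_j-u_j(a)-\epsilon-\mathbf 1[a_j\text{ is outside the menu}].$$
Therefore $U_j^T\ge w_j-\epsilon-2\rho$.

*Lower bound in the short case.* Say that $u_2(x_1,p_2)\le w_2$. Switching from $\tilde p_1$ to $\tilde x_1$ gains agent 1 at least $\epsilon$ when $a_2$ is in the menu, and it never loses more than 1. So
$$\epsilon\Pr[a_1=\tilde p_1,\ a_2\text{ in the menu}]\le2\rho,$$
which gives $\Pr[a_1\ne\tilde x_1]\le4\rho/\epsilon$.

Switching from $\tilde p_2$ to $\tilde x_2$ gains agent 2 at least $\epsilon$ when $a_1=\tilde x_1$. So $\epsilon\Pr[a=(\tilde x_1,\tilde p_2)]\le\rho+4\rho/\epsilon$. (If $\tilde p_i=\tilde x_i$, the corresponding swap is not needed.) Altogether $\Pr[a\ne\tilde x]\le10\rho/\epsilon^2=\epsilon$, and so $U_j^T\ge w_j-2\epsilon$.

*Rate.* For Lipschitz utilities the menus have $O(1/\epsilon)$ actions, so $|d_i|=O(1/\epsilon)$. For utilities in $[0,1]$, the algorithm of [4] has average swap regret $O(\sqrt{N\log N/T})$. After rescaling, the swap regret is at most $\rho$ once $T$ is of order $\epsilon^{-8}N\log N$. No step of the proof needs the agents to have actions outside the menus. ∎

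## Appendix C: Bimatrix Games

We extend declarations bilinearly to mixed strategies over the grid. A mixed strategy has the same true utilities as its mean, which is a point of $X_i$.

**Proof (Theorem 3, part 1).** Sufficiency is Theorem 1. For necessity, let $d$ satisfy Definition 2 and apply Observation 2.

A Nash equilibrium of $d$ gives a feasible vector within $\epsilon$ of $w$. The feasible set is compact, so $w$ is feasible.

By the minimax theorem, user $j$ has a lottery that guarantees $v_j$. On a fine grid he has an action that guarantees $v_j-\epsilon$. This action, together with a best reply of the other agent, is a Nash equilibrium of $(0,d_{-j})$. Hence $v_j-\epsilon\le w_j+\epsilon$. Now let $\epsilon\to0$. ∎

**Proof (Theorem 3, part 2).** The stated conditions give the short case of Appendix B, so they are sufficient by Observation 1.

For necessity, let $d$ satisfy Definition 2 for all regret-minimizing agents. We reduce the declared game to a 2×2 game. Write $\{i,j\}=\{1,2\}$.

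By Observation 2, every distribution under which agent $i$ has no positive regret gives user $j$ at most $w_j+\epsilon$. This bounds a feasible linear program with one regret constraint for each action in $G_i$. Take optimal dual multipliers for these constraints. Let $\lambda_i\ge0$ be their sum, and let $p_i$ be the mixed strategy proportional to them (arbitrary if $\lambda_i=0$). Duality gives, for all pure profiles and hence for all mixed profiles $\sigma$,
$$u_j(\sigma)\le w_j+\epsilon+\lambda_i\bigl[d_i(p_i,\sigma_j)-d_i(\sigma)\bigr]. \tag{5}$$
Similarly, every CCE has total true utility at least $w_1+w_2-2\epsilon$. So there are $\kappa_i\ge0$ and mixed strategies $y_i$ such that, for all $\sigma$,
$$u_1(\sigma)+u_2(\sigma)\ge w_1+w_2-2\epsilon-\sum_i\kappa_i\bigl[d_i(y_i,\sigma_j)-d_i(\sigma)\bigr]. \tag{6}$$
Setting $\sigma_i=p_i$ in (5) shows that $p_i$ holds user $j$ to $w_j+\epsilon$ against every grid action.

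Consider the 2×2 game in which agent $i$ has the strategies $p_i$ and $y_i$ and the utility $d_i$. At any Nash equilibrium $x$ of this game, all the brackets in (5) and (6) are nonpositive. Hence
$$w_j-3\epsilon\le u_j(x)\le w_j+\epsilon\quad\text{for both }j.$$

If $p$ is a Nash equilibrium of the 2×2 game, take $x=p$. Then $u_j(x_i,p_j)\le w_j+\epsilon$.

Otherwise, take any equilibrium $x$. Some agent $i$ has $d_i(y_i,p_j)>d_i(p)$. Since $x_i$ is a mixture of $p_i$ and $y_i$, we have $d_i(x_i,p_j)\ge d_i(p)$. Applying (5) at $(x_i,p_j)$ again gives $u_j(x_i,p_j)\le w_j+\epsilon$.

Replace $p$ and $x$ by their means. Let $\epsilon\to0$ and refine the grids, passing to a subsequence along which $j$ is fixed and the means converge. The limits satisfy all three conditions. ∎

## Appendix D: Games with Positive Externalities

**Proof (Theorem 4, sufficiency).** Let $w=u(x^*)$ be in the core, and fix $\epsilon>0$. We build a ladder from the top down. Start at $x=x^*$ and cycle through the players. On the turn of player $i$, lower $x_i$ to the least $r\in[0,x_i]$ with $u_i(r,x_{-i})\le w_i+\epsilon$. Lowering $x_i$ does not raise the utility of anyone else, so $u(x)\le w+\epsilon$ holds throughout.

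Suppose that the process never reaches the zero profile. Let $S\neq\emptyset$ be the set of players whose actions stay positive, and let $b$ be the limit profile. After each turn of a player $i\in S$, minimality and continuity give $u_i(x)=w_i+\epsilon$. Hence $u_i(b)=w_i+\epsilon$ for all $i\in S$, while $b$ is zero outside $S$. So $S$ blocks $w$, a contradiction.

The process therefore reaches zero. In reverse order it is a nondecreasing sequence $z^0=0,\dots,z^m=x^*$. Condition (L1) holds because no single player blocks $w$. Condition (L2) holds because $u_i(z_i^k,b_{-i})\le u_i(z^k)\le w_i+\epsilon$ whenever $b_{-i}\le z^k_{-i}$. Observation 1 completes the proof. ∎

**Proof (Theorem 4, necessity).** Let $w$ be Pareto optimal and sustainable in a three-player prisoners' dilemma. True utilities depend on mixed strategies only through their means. The grand coalition does not block $w$.

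Suppose that a single player $j$ blocks $w$. For small $\epsilon$ and a fine grid, he has a grid action that guarantees more than $w_j+\epsilon$. Together with an equilibrium of the other two agents against it, this action is a Nash equilibrium of $(0,d_{-j})$. This contradicts Observation 2.

Finally, suppose that a pair blocks $w$, say $\{1,2\}$ with $b=(b_1,b_2,0)$. By continuity we may take $b_1,b_2>0$. Choose $\epsilon$ with $u_i(b)>w_i+2\epsilon$ for $i=1,2$. Let $d$ satisfy Definition 2 on a grid in which $G_i$ contains a point below $b_i$ for $i=1,2$. Monotonicity gives
$$x_1\le b_1\text{ and }x_2\ge b_2\ \Longrightarrow\ u_1(x)>w_1+2\epsilon, \tag{7}$$
and symmetrically for user 2. We construct a Nash equilibrium of $d$ in which agents 1 and 2 have means at most $b_1$ and $b_2$.

For $\theta>0$, let $L_i(\sigma)$ be the logit response of agent $i$. It plays $a_i$ with probability proportional to $\exp(\theta\, d_i(a_i,\sigma_{-i}))$. For large $\theta$, every mixed profile at which the two agents other than $i$ play logit responses has $u_i\le w_i+2\epsilon$. Otherwise, a limit of such profiles as $\theta\to\infty$ would be a Nash equilibrium of $(0,d_{-i})$ that contradicts Observation 2.

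For $i=1,2$, let $r_i$ be the Euclidean projection onto the convex set of mixed strategies with mean at most $b_i$. Let $e(\sigma_1,\sigma_2)$ be the profile that adds to $(\sigma_1,\sigma_2)$ the logit response of agent 3. By Brouwer's theorem, the map
$$(\sigma_1,\sigma_2)\mapsto\Bigl(L_1\bigl(e(\sigma_1,r_2\sigma_2)\bigr),\ L_2\bigl(e(r_1\sigma_1,\sigma_2)\bigr)\Bigr)$$
has a fixed point $(\sigma_1,\sigma_2)$.

At $e(r_1\sigma_1,\sigma_2)$, agents 2 and 3 play logit responses, so $u_1\le w_1+2\epsilon$ there. By (7), the mean of $\sigma_2$ is below $b_2$. Symmetrically, the mean of $\sigma_1$ is below $b_1$. So the projections fix $\sigma_1$ and $\sigma_2$, and all three agents play logit responses at $e(\sigma_1,\sigma_2)$. Letting $\theta\to\infty$ along a convergent subsequence gives the required Nash equilibrium.

By Observation 2, its true utilities are within $\epsilon$ of $w$. Letting $\epsilon\to0$, we obtain a profile $x$ with $u(x)=w$, $x_1\le b_1$ and $x_2\le b_2$. At $(b_1,b_2,x_3)$, users 1 and 2 get more than $w_1$ and $w_2$, and user 3 gets at least $w_3$. This contradicts Pareto optimality. ∎
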